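# Safety-Critical Online Control of Unknown Systems: The Exact $\mathcal H_\infty$ Price of No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an online controller for an unknown linear system can have sublinear regret under adversarial disturbances while its closed loop obeys a hard $\mathcal H_\infty$ bound. The plant lies in a compact set of stabilizable models with at least two states. We prove that the infimal gain of a no-regret controller is the larger of two numbers: the gain of minimax adaptive control, and an explicit *cross gain* between pairs of models. Above this threshold, one controller meets the bound at all times and has regret $O(\sqrt T)$ against every stabilizing linear controller. Below it, every controller that meets the bound has linear regret. The threshold is finite if and only if the model set has diameter less than one in the gap metric. It can be infinite even when the zero input achieves gain one.

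## I. Introduction

A controller that learns while it operates a safety-critical plant is asked for two guarantees. The first is low *regret*: it should do almost as well as the best linear controller for the disturbance that occurred. The second is an $\mathcal H_\infty$ bound: the output energy should never exceed $\gamma^2$ times the disturbance energy, even when the disturbance reacts to the controller, as an attacker or unmodeled dynamics would.

Ramasubramanian, Xiao, Bushnell and Poovendran [1] proposed combining these requirements. They treat a known plant with changing costs, and impose the $\mathcal H_\infty$ constraint separately on each gain that their algorithm produces. They leave unknown dynamics as future work. We take up that case for a fixed quadratic cost, and impose the constraint on the actual adaptive closed loop.

Each guarantee is attainable alone, but together they can be contradictory. An optimally controlled trajectory is orthogonal to the disturbance-free trajectories of the true plant. It may nevertheless be nearly disturbance-free for a second plant, on which the same data would exhibit a very large gain. We show that this is the only conflict between the two guarantees.

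### A. Contributions

Let $\gamma_0$ be the infimal gain over all adaptive controllers for the model set, and let $\Gamma$ be the cross gain of Definition 2.

- For every $\gamma>\max\{\gamma_0,\Gamma\}$, we construct a controller with gain at most $\gamma$ and regret $O(\sqrt T)$ (Theorems 2 and 3). It needs no horizon, no bound on the comparator, and no common stabilizing gain.
- With at least two states, every controller with gain below $\Gamma$ has linear regret (Theorem 4). The threshold is therefore exactly $\max\{\gamma_0,\Gamma\}$. It is finite precisely when the gap diameter is less than one (Theorem 5).
- For every model set and all large $\gamma$, gain $\gamma$ is compatible with regret $O(\sqrt T+T/\gamma^2)$. The term $T/\gamma^2$ cannot be improved in general, even against the static, disturbance attenuating gains used as the benchmark in [1].

### B. Outline of Paper

Section II reviews earlier work and Section III states the problem. Section IV contains the algorithm and the proofs. Section V shows how to compute the cross gain and gives examples. Section VI concludes.

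## II. Related Work

Regret bounds for known linear systems with adversarial disturbances were obtained in [2], [3], and for general policy classes in [4]. For unknown systems, regret $\tilde O(T^{2/3})$ was proved in [5], and without a stabilizing controller in [6]. Simchowitz [7] obtained $\tilde O(\sqrt T)$ for strongly convex costs, given a stabilizing controller. His result allows changing costs and partial observations, which ours does not. These works do not enforce a prescribed closed-loop gain. For known systems, regret was reconciled with another worst-case criterion, the competitive ratio, in [8].

Rohrs et al. [9] found infinite gains inside particular adaptive algorithms. Adaptive controllers with finite gain were given in [10], [11], and minimax adaptive control seeks the smallest gain [12], [13]. The closest study of regret in that setting is [14]. It bounds the distance to the trajectory of an $\mathcal H_\infty$ controller for square-summable disturbances, and observes that a disturbance can make one model imitate another. The gap metric is a standard measure of uncertainty in robust control [15], and was applied to adaptive controllers in [16]. We know of no earlier characterization of the gains compatible with sublinear regret for unknown systems under adversarial disturbances.

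Several of our tools are borrowed. The online rule adapts defensive forecasting [17], [18]. Lemma 1 is the costate formula behind the reduction of control to prediction in [3]. Identification by correlation with random signs follows [5], and quadratic sensitivity to model error is the mechanism of [7]. The backup policy uses switching, in the spirit of [10], and exponential weighting [19]. Falling back on a safe policy when a reserve runs low is familiar from conservative bandits [20].

## III. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean and Frobenius norms. Signals vanish at negative times. Let $\|z\|_{[a,t)}^2=\sum_{a\le s<t}|z_s|^2$, $\|z\|_T=\|z\|_{[0,T)}$, $\|z\|=\|z\|_{[0,\infty)}$ and $\|z\|_\infty=\sup_t|z_t|$. A *filter* $F=(F_j)_{j\ge0}$ acts by convolution, and is identified with $\sum_jF_j\zeta^j$. The norm $\|F\|_*=\sum_j(1+j)|F_j|$ is submultiplicative and dominates the induced $\ell_2$ and $\ell_\infty$ norms.

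Consider the system
$$x_t=Ax_{t-1}+Bu_{t-1}+Dw_t,\qquad z_t=(x_t,u_t),\qquad t\ge0,\tag{1}$$
with $x_t,w_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and stage cost $|z_t|^2$. A cost $x^\top Qx+u^\top Ru$ with $Q,R>0$ takes this form after a change of coordinates.

**Assumption 1.** The matrix $D$ is known and invertible. The unknown $\theta=[A\ B]$ belongs to a known compact set $\Theta$ of stabilizable pairs.

A *policy* chooses $u_t$ as a function of $x_0,\dots,x_t$ and a random seed. We require only that the trajectory be a random variable for each fixed $\theta$ and $w$.

**Definition 1 (Safe Policies).** A policy is *$\gamma$-safe* if $\|z\|_T\le\gamma\|w\|_T$ for all $\theta\in\Theta$, all $w$, all $T$ and all seeds. The infimum of the $\gamma$ for which such a policy exists is $\gamma_0$.

The disturbance that explains $z$ under the model $\theta$ is
$$(W_\theta z)_t=D^{-1}(x_t-\theta z_{t-1}).$$
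If a policy generates $z$ on one plant, then with the same seed it generates $z$ on $\theta'$ under the disturbance $W_{\theta'}z$. So it is $\gamma$-safe if and only if all its trajectories satisfy
$$\|z\|_T\le\gamma\|W_{\theta'}z\|_T\qquad\text{for all }\theta'\in\Theta\text{ and all }T.\tag{2}$$

We describe linear controllers by their closed-loop responses $z=\Phi w$. Let
$$\mathcal K_\kappa(\theta)=\{\Phi:\ W_\theta\Phi=I,\ \|\Phi\|_*\le\kappa\},\qquad R_\kappa(T)=\|z\|_T^2-\inf_{\Phi\in\mathcal K_\kappa(\theta)}\|\Phi w\|_T^2 .$$
For large $\kappa$, this class contains any given stabilizing finite-dimensional linear time-invariant controller, and the strongly stable and disturbance action classes of [2]. As in [5], [7], regret is measured on bounded disturbances fixed in advance:
$$\bar R_\kappa(T)=\sup_{\theta\in\Theta}\ \sup_{\|w\|_\infty\le1}\mathbb E\,R_\kappa(T).$$

**Problem 1.** A policy has *no regret* if $\limsup_T\bar R_\kappa(T)/T\le0$ for every $\kappa$. Determine $\gamma^*$, the infimum of the $\gamma$ for which some $\gamma$-safe policy has no regret.

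## IV. Solution Method

We first define a defect that measures how far a trajectory is from satisfying the orthogonality conditions of optimal control. A small defect implies both low regret on the true plant and attenuation on every other plant. We then give an online rule that keeps the defect small, and combine it with a backup policy that pays for all transients in advance. Finally, we show that low regret forces orthogonality, which gives the matching lower bound.

Constants $C$ and $O(\cdot)$ may depend on $\Theta$, $D$ and fixed design parameters. They never depend on time, on $w$, on $\kappa$, or on the particular members of $\Theta$.

### A. Orthogonal Trajectories and the Cross Gain

Let $\mathcal G_\theta=\{z\in\ell_2:W_\theta z=0\}$. This is the graph of the plant $\theta$.

**Definition 2 (Cross Gain).** With values in $(0,\infty]$, set
$$\Gamma(\theta,\theta')=\sup_{0\ne f\in\mathcal G_\theta^\perp}\frac{\|f\|}{\|W_{\theta'}f\|},\qquad \Gamma=\sup_{\theta,\theta'\in\Theta}\Gamma(\theta,\theta').$$

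For $\theta\in\Theta$, let $P$ be the stabilizing solution of the Riccati equation with unit weights. Put $H=I+B^\top PB$, $K=H^{-1}B^\top PA$ and $\bar A=A-BK$. Then
$$P=I+K^\top K+\bar A^\top P\bar A,\qquad B^\top P\bar A=K.\tag{3}$$
These matrices are continuous in $\theta$ and $\bar A$ is stable [21]. By compactness, $|\bar A^j|\le C\rho^j$ for some $\rho<1$.

With $J=[I;-K]$, define filters $V$, $\Psi$ and $N$ by
$$(Vz)_t=u_t+Kx_t,\quad \Psi_j=J\bar A^jD,\quad N_0=[0;I],\quad N_j=J\bar A^{j-1}B\ \ (j\ge1).$$
Solving (1) with $u=-Kx+v$ gives
$$I=\Psi W_\theta+NV,\qquad W_\theta\Psi=I,\qquad W_\theta N=0.\tag{4}$$
Thus $\mathcal G_\theta=N\ell_2$, and $\mathcal G_\theta^\perp$ is the kernel of the adjoint $(N^*z)_t=\sum_{i\ge0}N_i^\top z_{t+i}$. Since $W_\theta$ is onto, it maps $\mathcal G_\theta^\perp$ isomorphically onto $\ell_2$, and $\mathcal G_\theta^\perp$ is the range of $W_\theta^*$. Explicitly, $\mathcal G_\theta^\perp$ consists of the signals
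$$f_t=(\lambda_t-A^\top\lambda_{t+1},\,-B^\top\lambda_{t+1}),\qquad t\ge0,\quad\lambda\in\ell_2.\tag{5}$$

**Lemma 1.** Let $z$ be bounded, $w=W_\theta z$ and $v=Vz$. Then $(N^*z)_t=H(v_t-q_t)$, where
$$q_t=\sum_{i\ge1}L_iw_{t+i},\qquad L_i=-H^{-1}B^\top(\bar A^\top)^{i-1}PD.$$

*Proof.* Let $\mu_t=\sum_{i\ge0}(\bar A^\top)^iJ^\top z_{t+i}$, so that $(N^*z)_t=u_t+B^\top\mu_{t+1}$. We have $J^\top z_t=(I+K^\top K)x_t-K^\top v_t$ and $x_{t+1}=\bar Ax_t+Bv_t+Dw_{t+1}$. Hence (3) gives
$$\mu_t-Px_t=\bar A^\top(\mu_{t+1}-Px_{t+1}+PDw_{t+1})=\sum_{i\ge1}(\bar A^\top)^iPDw_{t+i}.$$
Equation (3) also gives $u_t+B^\top Px_{t+1}=Hv_t+B^\top PDw_{t+1}$. Adding $B^\top(\mu_{t+1}-Px_{t+1})$ proves the claim. ∎

Fix $c_*\ge1$ that bounds $\|W_\theta\|_*$, $\|V\|_*$, $\|\Psi\|_*$, $\|N\|_*$ and $\sum_i|L_i|$ on $\Theta$. Objects belonging to a second model $\hat\theta$ carry a hat.

**Definition 3 (Defect and Mismatch).** For finitely supported $z$, let
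$$o_j=\sum_{t\ge0}(N^*z)_t\,z_{t-j}^\top,\qquad \operatorname{def}_\theta(z)=\sup_{j\ge0}\frac{|o_j|}{1+j}.$$
The *mismatch* of a model $\hat\theta$ to the plant $\theta$ is $\varepsilon=\|W_{\hat\theta}N\|_*$.

### B. A Safe Backup Policy

An arbitrary safe policy may produce unbounded states from bounded disturbances. This can be prevented at an arbitrarily small cost in gain.

**Proposition 1.** We have $\gamma_0<\infty$. For each $\gamma_1>\gamma_0$ there are $\alpha>1$ and a deterministic $\gamma_1$-safe policy, called the *backup*, such that for all $\theta\in\Theta$, $w$ and $t$,
$$|z_t|^2\le\gamma_1^2\sum_{s\le t}\alpha^{-2(t-s)}|w_s|^2.\tag{6}$$

*Proof.* **A.** *$\gamma_0$ is finite.* By compactness, there are finitely many gains and a constant $c\ge1$ with the following property. Each $\theta$ has a *correct* gain which, used from time $a$, gives $\|x\|_{[a,t+1)}^2\le c(|x_a|^2+\|w\|_{t+1}^2)$.

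Let $E_t=\|x\|_{t+1}^2$. Use the gains cyclically, replacing the gain adopted at time $a$ at the first $t$ with $E_t>2cE_a$. Up to and including that time, (1) gives $E_t\le C(E_a+\|w\|_{t+1}^2)$. If a correct gain is replaced at time $t$, then $E_t\le cE_a+c\|w\|_{t+1}^2$, so $E_t\le2c\|w\|_{t+1}^2$. At any time, at most one cycle has passed since time $0$ or since the last such replacement. Hence $E_t\le C\|w\|_{t+1}^2$ for all $t$. Also $|u_t|\le C|x_t|$.

**B.** *Exponential weighting.* Take a $\gamma'$-safe policy with $\gamma'<\gamma_1$, and fix its seed. Feed it $\alpha^tx_t$, and apply $\alpha^{-t}$ times its output. Then $\tilde z_t=\alpha^tz_t$ is its trajectory under the disturbance
$$\alpha^tw_t+(\alpha-1)D^{-1}\theta\tilde z_{t-1}.$$
Choose $\alpha>1$ with $(\alpha-1)c_*\le1/\gamma'-1/\gamma_1$. Safety and the triangle inequality give
$$\sum_{t<T}\alpha^{2t}\big(\gamma_1^2|w_t|^2-|z_t|^2\big)\ge0\qquad\text{for all }T.$$
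This implies (6). Summation by parts against the decreasing weights $\alpha^{-2t}$ gives $\gamma_1$-safety. ∎

### C. Orthogonality Gives Attenuation and Low Regret

A trajectory with small defect need not be close to $\mathcal G_\theta^\perp$. The next proof shows that the spectral factor of its smoothed periodogram is.

**Theorem 1.** Let $\gamma_1>\Gamma$. There is $C$ such that, for all $\theta,\theta'\in\Theta$ and all finitely supported $z$,
$$\|z\|^2\le\gamma_1^2\|W_{\theta'}z\|^2+C\operatorname{def}_\theta(z).$$

*Proof.* By homogeneity, assume $\|z\|=1$. Let $k$ be a large integer and $\delta=k^{-1/2}$. Constants in this proof do not depend on $k$. It suffices to show that $\operatorname{def}_\theta(z)\le k^{-2}$ implies $\gamma_1\|W_{\theta'}z\|\ge1$, since the theorem then holds with constant $k^2$. So suppose $\operatorname{def}_\theta(z)\le k^{-2}$. Then $|o_j|\le1/k$ for $0\le j<k$.

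**A.** *Spectral factor.* Let $c_j=\sum_tz_{t+j}z_t^\top$ for $j\in\mathbb Z$. Then $|c_j|\le1$, and $o_j=\sum_{i\ge0}N_i^\top c_{i+j}$ for $j\ge0$. Put
$$\tilde c_j=(1-|j|/k)_+\,c_j+\delta\,\mathbf 1_{j=0}\,I.$$
The Fejér kernel is nonnegative, so $\Omega(\zeta)=\sum_j\tilde c_j\zeta^j\ge\delta I$ on the unit circle.

By the matrix Fejér–Riesz theorem [22], a positive definite matrix trigonometric polynomial equals $FF^*$ on the circle, for a square polynomial $F$ that is invertible on the closed unit disc. Apply this to $\Omega$. The factor with $F(0)>0$ is unique, and hence has real coefficients. Thus
$$\sum_tF_{t+j}F_t^\top=\tilde c_j,\qquad\|F\|\ge1,$$
and $F^{-1}$ is a filter with operator norm at most $\delta^{-1/2}$.

The quantity $\|W_{\theta'}z\|^2$ is a bounded linear function of $(c_0,c_1)$, and $\|W_{\theta'}F\|^2$ is the same function of $(\tilde c_0,\tilde c_1)$. Therefore
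$$\|W_{\theta'}F\|\le\|W_{\theta'}z\|+C\sqrt\delta.\tag{7}$$

**B.** *$F$ is nearly orthogonal to the graph.* Write $F=F^\parallel+F^\perp$, with columns in $\mathcal G_\theta$ and $\mathcal G_\theta^\perp$ respectively. Let $M=(VF^\parallel)F^{-1}$. It is causal, and $\|M\|\le C\delta^{-1/2}\|F^\parallel\|$. By (4), $F^\parallel=NMF$, so
$$\|F^\parallel\|^2=\langle F,NMF\rangle=\sum_{j\ge0}\langle\tilde o_j,M_j\rangle,\qquad \tilde o_j=\sum_{i\ge0}N_i^\top\tilde c_{i+j}.$$
For $j\ge k$ we have $\tilde o_j=0$. For $0\le j<k$, the bound $\sum_ii|N_i|\le c_*$ gives
$$\tilde o_j=(1-j/k)\,o_j+O(1/k)+\delta\,\mathbf 1_{j=0}\,N_0^\top.$$
Hence $\sum_j|\tilde o_j|^2\le C\delta^2$. The Cauchy–Schwarz inequality yields $\|F^\parallel\|\le C\sqrt\delta$.

**C.** *Conclusion.* Apply Definition 2 to the columns of $F^\perp$, and then use (7):
$$1\le\|F^\perp\|+C\sqrt\delta\le\Gamma\|W_{\theta'}F^\perp\|+C\sqrt\delta\le\Gamma\|W_{\theta'}z\|+C(1+\Gamma)\sqrt\delta.$$
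Choose $k$ so that the last term is at most $1-\Gamma/\gamma_1$. ∎

The same defect controls the regret, even when it is computed with an inexact model.

**Proposition 2.** Let $\hat\theta\in\Theta$ have mismatch $\varepsilon$ to $\theta\in\Theta$. For $\Phi\in\mathcal K_\kappa(\theta)$ and finitely supported $z$,
$$\|z\|^2-\|\Phi W_\theta z\|^2\le C(1+\kappa)\operatorname{def}_{\hat\theta}(z)+C\varepsilon^2\|z\|^2.$$

*Proof.* Let $d=z-\Phi W_\theta z$. Since $W_\theta d=0$, (4) gives $d=NVd$, so $\|W_{\hat\theta}d\|\le C\varepsilon\|d\|$. Applying (4) to $\hat\theta$ gives
$$d=\hat\Psi W_{\hat\theta}d+\hat NMz,\qquad M=\hat V(I-\Phi W_\theta),\qquad\|M\|_*\le C(1+\kappa).$$
Now $\langle z,\hat NMz\rangle=\sum_j\langle\hat o_j,M_j\rangle\le\|M\|_*\operatorname{def}_{\hat\theta}(z)$. The left side of the claim therefore equals
$$2\langle z,d\rangle-\|d\|^2\le C(1+\kappa)\operatorname{def}_{\hat\theta}(z)+C\varepsilon\|z\|\|d\|-\|d\|^2.$$
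Maximize over $\|d\|$. ∎

### D. Enforcing Orthogonality Online

By Lemma 1, the defect is small when the errors $v_t-q_t$ are nearly uncorrelated with the present and past of $z$. Defensive forecasting achieves this without any model of the disturbance.

Given $\hat\theta\in\Theta$ and $r>0$, the *orthogonalizing rule* acts as follows. At time $t$ it knows $\hat w=W_{\hat\theta}z$ up to time $t$. It forms
$$q_{s|t}=\sum_{i=1}^{t-s}\hat L_i\hat w_{s+i},\qquad Y_{j|t}=\sum_{s<t}(v_s-q_{s|t})z_{s-j}^\top,\qquad g_t(v)=\sum_{j\ge0}\frac{Y_{j|t}\,z_{t-j}}{(1+j)^2}.$$
In the last sum, $z_t$ stands for $(x_t,v-\hat Kx_t)$. The rule applies $u_t=v_t-\hat Kx_t$, where $|v_t|\le r$ and
$$\langle v_t-q,\,g_t(v_t)\rangle\le0\qquad\text{for all }|q|\le r.\tag{8}$$
Such a $v_t$ exists. By Brouwer's theorem, the map sending $v$ to the projection of $v-g_t(v)$ onto the ball has a fixed point, and every fixed point satisfies (8).

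**Proposition 3.** Let $\|w\|_\infty\le\bar w$ and $r=2c_*^3\bar w$. Suppose that the mismatch of $\hat\theta$ to the plant is $\varepsilon\le\varepsilon_0:=1/(4c_*^3)$. Then the rule gives $\|z\|_\infty\le2c_*r$, and
$$\operatorname{def}_{\hat\theta}(z\mathbf 1_{[0,t)})\le C\sqrt t\qquad\text{for all }t\ge1,$$
where $C$ also depends on $\bar w$.

*Proof.* **A.** *Signals are bounded.* By (4),
$$\hat w=W_{\hat\theta}\Psi w+W_{\hat\theta}NVz,\qquad z=\hat\Psi\hat w+\hat Nv.$$
Let $\omega$ be the maximum of $|\hat w_s|$ on a finite interval $[0,t]$. On that interval $|z_s|\le c_*(\omega+r)$. Hence
$$\omega\le c_*^2\bar w+c_*^2\varepsilon(\omega+r)\le\tfrac32c_*^2\bar w+\tfrac14\omega.$$
So $\|\hat w\|_\infty\le2c_*^2\bar w$ and $\|z\|_\infty\le2c_*r$. Moreover, $q_t=\sum_{i\ge1}\hat L_i\hat w_{t+i}$ satisfies $|q_t|\le r$.

**B.** *Correlations are small.* Let $Y_{j,t}=\sum_{s<t}(v_s-q_s)z_{s-j}^\top$. Since $|q_s-q_{s|t}|\le C\rho^{t-s}$, we have $|Y_{j,t}-Y_{j|t}|\le C$. The potential $\Xi_t=\sum_j(1+j)^{-2}|Y_{j,t}|^2$ therefore satisfies
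$$\Xi_{t+1}-\Xi_t\le2\langle v_t-q_t,\,g_t(v_t)\rangle+C\le C,$$
by (8). Thus $|Y_{j,t}|\le C(1+j)\sqrt t$.

By Lemma 1, $\hat N^*(z\mathbf 1_{[0,t)})$ equals $\hat H(v_s-q_s)+O(\rho^{t-s})$ at times $s<t$. It vanishes at later times. So $\hat o_j=\hat HY_{j,t}+O(1)$ for the truncated signal, which proves the claim. ∎

### E. Identification

To *probe with length $\ell$*, run the backup for $\ell+n+1$ steps, and add independent uniform vectors $\nu_t\in\{\pm1\}^m$ to its inputs. Form
$$h_j=[X_j;U_j]=\frac1\ell\sum_{t<\ell}z_{t+j}\nu_t^\top,\qquad0\le j\le n+1.$$
Let $\hat\theta$ minimize $\max_{0\le j\le n}|X_{j+1}-\theta'h_j|$ over $\theta'\in\Theta$. Uncontrollable modes may remain unidentified, but they do not affect the mismatch.

**Proposition 4.** Let $w$ be fixed, with $\|w\|_\infty\le\bar w$. During probing $|z_t|\le Z_1$, and the mismatch of $\hat\theta$ satisfies $\mathbb E\varepsilon^2\le C/\ell$. The constants $Z_1$ and $C$ depend on $\bar w$ but not on $\ell$.

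*Proof.* The backup sees the bounded disturbance $w_t+D^{-1}B\nu_{t-1}$, so (6) bounds $z_t$ and hence $h_j$. Consider the matrices
$$h_0-[0;I]\qquad\text{and}\qquad X_{j+1}-\theta h_j=\frac1\ell\sum_{t<\ell}Dw_{t+j+1}\nu_t^\top\quad(0\le j\le n).$$
Each is an average of $\ell$ bounded martingale differences. So their largest norm $\xi$ satisfies $\mathbb E\xi^2\le C/\ell$.

Let $\Delta=\hat\theta-\theta=[\Delta_A\ \Delta_B]$. By the choice of $\hat\theta$, $|\Delta h_j|\le2\xi$ for $j\le n$. Taking $j=0$ gives $|\Delta_B|\le C\xi$, and therefore $|\Delta_AX_j|\le C\xi$. For $1\le j\le n$,
$$X_j=A^{j-1}B+\sum_{1\le i<j}A^{j-1-i}BU_i+O(\xi).$$
Induction gives $|\Delta_AA^jB|\le C\xi$ for $j<n$. Expanding $\bar A=A-BK$ gives $|\Delta_A\bar A^jB|\le C\xi$ for $j<n$.

By the Cayley–Hamilton theorem, $\Delta_A\bar A^jB$ obeys the recurrence given by the characteristic polynomial of $\bar A$. The companion matrices of these polynomials form a compact set of stable matrices. After increasing $\rho<1$ if necessary, $|\Delta_A\bar A^jB|\le C\rho^j\xi$ for all $j$. Hence $|\Delta N_j|\le C\rho^j\xi$.

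Finally, $W_\theta N=0$, so $W_{\hat\theta}N$ is $-D^{-1}\Delta N$ delayed by one step. Thus $\varepsilon\le C\xi$. ∎

### F. Online Algorithm

Fix $\gamma_0<\gamma_1<\gamma_2<\gamma$ and the backup for $\gamma_1$. Choose constants in this order:

- $\bar x=1+\gamma_1(1-\alpha^{-2})^{-1/2}$;
- $Z_1$ from Proposition 4, with $\bar w=c_*\bar x$;
- $r$ from Proposition 3, with $\bar w=1+c_*Z_1$;
- $Z=\max\{Z_1,2c_*r\}$;
- $C_0$ such that $\gamma_1^2(s+c_*Z)^2\le\gamma_2^2s^2+C_0$ for all $s\ge0$.

The controller maintains the *reserve*
$$S_t=\gamma^2\min_{\theta'\in\Theta}\|W_{\theta'}z\|_t^2-\|z\|_t^2.$$
By (2), safety means that $S_t\ge0$ always. Epoch $k\ge0$ starts at time $2^k-1$ and has length $T_k=2^k$. It has a target $\beta_k\ge Z^2+C_0$, specified later.

> **Algorithm 1: Safe Online Control of an Unknown System**
>
> In each epoch $k$, perform these phases in order until the epoch ends.
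>
> 1. *Charge.* Use the backup until $S_t\ge\beta_k$ and $|x_t|\le\bar x$.
> 2. *Probe.* Probe with length $\ell_k=\lceil\sqrt{T_k}\rceil$, and compute $\hat\theta$.
> 3. *Orthogonalize.* Use the orthogonalizing rule with $\hat\theta$ and $r$.
>
> In Phases 2 and 3, apply a proposed input only if $S_t\ge Z^2+C_0$ and the input gives $|z_t|\le Z$. Otherwise reject it, and use the backup from this step to the end of the epoch.

A *run* is a maximal interval of consecutive backup steps outside Phase 2. It may span several epochs. Each run, each Phase 2 and each Phase 3 starts its subroutine afresh, with the clock reset and the past set to zero. A subroutine started at time $a$ thus sees the first disturbance
$$D^{-1}x_a=w_a+D^{-1}\theta z_{a-1},\tag{9}$$
and the actual disturbances afterwards. All ties are broken by a fixed rule.

**Theorem 2.** Algorithm 1 is $\gamma$-safe. If a run starts at $a$ and contains $[a,t)$, then with $\sigma=\gamma^2/\gamma_2^2-1$,
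$$S_t\ge S_a-C_0+\sigma\big(\|z\|_{[a,t)}^2-C_0\big)_+.\tag{10}$$

*Proof.* Either $a=0$ or a proposed input was accepted at time $a-1$. In both cases $|z_{a-1}|\le Z$. For each $\theta'\in\Theta$, apply (9) to $\theta'$ and use the safety of the backup:
$$\|z\|_{[a,t)}^2\le\gamma_1^2\big(\|W_{\theta'}z\|_{[a,t)}+c_*Z\big)^2\le\gamma_2^2\|W_{\theta'}z\|_{[a,t)}^2+C_0.$$
On any interval we also have
$$S_t-S_a\ge\gamma^2\min_{\theta'}\|W_{\theta'}z\|_{[a,t)}^2-\|z\|_{[a,t)}^2.\tag{11}$$
Together these give (10).

An accepted input leaves a reserve of at least $C_0$. By (10), the reserve stays nonnegative during any run that follows it. During the run starting at time $0$, the reserve is nonnegative because the backup is $\gamma_1$-safe. ∎

### G. Regret Bounds

**Theorem 3.** Let Assumption 1 hold.

(a) For every $\gamma>\max\{\gamma_0,\Gamma\}$, there is a $\gamma$-safe policy such that, for all $\kappa$ and $T$,
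$$\bar R_\kappa(T)\le C(1+\kappa)^2\sqrt T.$$

(b) For every $\gamma\ge2\gamma_0+4$, even if $\Gamma=\infty$, there is a $\gamma$-safe policy such that, for all $\kappa$ and $T$,
$$\bar R_\kappa(T)\le C(1+\kappa)^2\sqrt T+CT/\gamma^2,$$
with $C$ independent of $\gamma$.

*Proof.* Use Algorithm 1. For (a), take $\max\{\gamma_0,\Gamma\}<\gamma_1<\gamma_2<\gamma$ and $\beta_k=Z^2+C_0+C_1\sqrt{T_k}$, with $C_1$ chosen below. For (b), take $\gamma_1=\gamma_0+1$, $\gamma_2=\gamma_0+2$ and $\beta_k=Z^2+C_0+Z^2T_k$. Fix $\theta$, a disturbance with $\|w\|_\infty\le1$, and an epoch $k$.

**A.** *Charging is cheap.* In a run starting at $a$, (6) and (9) give
$$|z_t|\le\bar x-1+\gamma_1c_*Z\alpha^{-(t-a)}.$$
Thus $|z_t|\le C$ at every step of the algorithm, and $|x_t|\le\bar x$ after the first $C$ steps of any run.

Phase 1 lies within one run. Let $s$ be its last step, if it has any. If $s$ is among the first $C$ steps of the run, the phase costs $O(1)$. Otherwise $S_s<\beta_k$. Then (10) and $S_a\ge0$ show that the phase costs at most $C+2\beta_k/\sigma$.

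**B.** *An accurate model causes no rejection.* Each accepted step lowers the reserve by at most $Z^2$. By Proposition 4, Phase 2 is therefore never interrupted, provided $C_1$ is large in case (a). It costs at most $C\sqrt{T_k}$.

Let $\varepsilon$ be the resulting mismatch, with $\varepsilon=0$ if the epoch ends first. Conditioning on the past at the start of Phase 2 gives
$$\mathbb E\varepsilon^2\le C/\sqrt{T_k}.\tag{12}$$

Suppose $\varepsilon\le\varepsilon_0$. Let Phase 3 start at $a$ and have no rejection on $[a,t)$, and put $\bar z=z\mathbf 1_{[a,t)}$. The defect is unchanged by delaying a signal. So Proposition 3 gives $\operatorname{def}_{\hat\theta}(\bar z)\le C\sqrt{T_k}$, and the next proposal satisfies $|z_t|\le Z$.

For any $\theta'$, the signal $W_{\theta'}\bar z$ equals $W_{\theta'}z$ strictly between $a$ and $t$. It is $O(1)$ at $a$ and $t$, and zero elsewhere. In case (a), Theorem 1 applied to $(\hat\theta,\theta')$ gives
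$$\|z\|_{[a,t)}^2\le\gamma_1^2\|W_{\theta'}z\|_{[a,t)}^2+C\sqrt{T_k}.$$
By (11), $S_t\ge S_a-C\sqrt{T_k}$. These constants do not involve $C_1$. Choose $C_1$ so that $C_1\sqrt{T_k}$ covers this loss and that of Phase 2. Then the proposal at time $t$ is accepted. In case (b) it is accepted because an epoch has only $T_k$ steps. By induction, no rejection occurs.

**C.** *Phase 3 has low regret.* Still assume $\varepsilon\le\varepsilon_0$, and let $\Phi\in\mathcal K_\kappa(\theta)$. The signals $\Phi W_\theta\bar z$ and $(\Phi w)\mathbf 1_{[a,t)}$ vanish before $a$ and are bounded by $C\kappa$. Their difference at time $s$ is at most $C\sum_{j\ge s-a}|\Phi_j|$ for $a\le s<t$, and at most $C\sum_{j\ge s-t}|\Phi_j|$ for $s\ge t$. These bounds sum to at most $C\kappa$, so the two energies differ by at most $C\kappa^2$. Proposition 2 now gives
$$\|z\|_{[a,t)}^2-\|\Phi w\|_{[a,t)}^2\le C(1+\kappa)^2\sqrt{T_k}+C\varepsilon^2T_k.$$

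**D.** *Summation.* If $\varepsilon>\varepsilon_0$, the whole epoch costs at most $CT_k\le C\varepsilon^2T_k/\varepsilon_0^2$. The comparator's stage costs are nonnegative. So in every case, uniformly in $\Phi$, any initial segment of the epoch contributes regret at most
$$2\beta_k/\sigma+C(1+\kappa)^2\sqrt{T_k}+C\varepsilon^2T_k.$$
Take expectations using (12), and sum over the epochs with $T_k\le T$. This proves (a). In (b), the bound depends on $\gamma$ only through $\sigma\ge3\gamma^2/(4\gamma_2^2)$, which proves (b). ∎

The lower bound uses disturbances for which one linear controller is optimal among all policies. Any policy with low regret must then follow that controller's trajectory.

**Theorem 4.** Let $n\ge2$ and $\gamma<\Gamma$. There are $\kappa$, $c>0$ and $T_0$ such that every $\gamma$-safe policy has $\bar R_\kappa(T)\ge cT$ for all $T\ge T_0$.

*Proof.* **A.** *The comparator.* Choose $\theta,\theta'$ with $\Gamma(\theta,\theta')>\gamma$. The set of $f\in\mathcal G_\theta^\perp$ with
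$$\|f\|>\gamma\|W_{\theta'}f\|\tag{13}$$
is nonempty and relatively open. Its image under $W_\theta$ is therefore open in $\ell_2$.

Polynomials are dense in $\ell_2$, and two polynomials can be made coprime by an arbitrarily small perturbation. Since $n\ge2$, we may take $g=W_\theta f$ to be a polynomial vector with coprime entries. Scale $f$ so that $\sum_j|g_j|\le1$. By Bézout's identity, there is a polynomial row $p$ with $pg=1$.

Since $N^*f=0$, Lemma 1 shows that $v=Vf$ is a polynomial. Put $\Phi=\Psi+Nvp$ and $\kappa=\|\Phi\|_*$. By (4), $W_\theta\Phi=I$ and $\Phi g=f$.

**B.** *Regret bounds the distance to the comparator.* Let $e_0,e_1,\dots$ be independent uniform signs, independent of the seed. Let $w=g*e$, so that $\|w\|_\infty\le1$. The comparator's trajectory is $z^*=\Phi w=f*e$.

Let $z$ be the trajectory of a $\gamma$-safe policy on $\theta$, and put $d=z-z^*$. Safety makes each $d_t$ a bounded random variable. Its state component satisfies $d_0^x=0$ and $d_{t+1}^x=\theta d_t$.

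Write $f$ as in (5), and let $\Lambda=\lambda*e$. Then $\mathbb E|\Lambda_t|^2\le\|\lambda\|^2$, and
$$z_t^*=(\Lambda_t,0)-\theta^\top(\Lambda_{t+1}-\lambda_0e_{t+1}).$$
Since $e_{t+1}$ is independent of $d_t$,
$$\mathbb E\langle z_t^*,d_t\rangle=\mathbb E\langle\Lambda_t,d_t^x\rangle-\mathbb E\langle\Lambda_{t+1},d_{t+1}^x\rangle.$$
The sum over $t<T$ telescopes to $-\mathbb E\langle\Lambda_T,\theta d_{T-1}\rangle$. With $s^2=\mathbb E\|d\|_T^2$, we obtain
$$\mathbb E\big[\|z\|_T^2-\|z^*\|_T^2\big]\ge s^2-2|\theta|\,\|\lambda\|\,s.\tag{14}$$

**C.** *Safety forces a large distance.* Apply (2) with $\theta'$, and use Minkowski's inequality:
$$\big(\mathbb E\|z^*\|_T^2\big)^{1/2}-\gamma\big(\mathbb E\|W_{\theta'}z^*\|_T^2\big)^{1/2}\le(1+\gamma c_*)\,s.$$
The left side equals $\sqrt T\,(\|f\|-\gamma\|W_{\theta'}f\|+o(1))$, and does not depend on the policy. By (13), $s\ge c'\sqrt T$ for some $c'>0$ and all large $T$. So (14) is at least $cT$ for large $T$. Some fixed choice of $e_0,\dots,e_{T-1}$ attains at least this average. ∎

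We now solve Problem 1. Let $\mathsf P_\theta$ be the orthogonal projection onto $\mathcal G_\theta$. The *gap* between two plants is $\|\mathsf P_\theta-\mathsf P_{\theta'}\|_{\rm op}\in[0,1]$ [15]. Let $\delta_\Theta$ be its supremum over $\Theta\times\Theta$.

**Theorem 5.** Let Assumption 1 hold and $n\ge2$. Then
$$\boxed{\ \gamma^*=\max\{\gamma_0,\Gamma\}.\ }$$
Moreover,
$$\frac1{c_*\sqrt{1-\delta_\Theta^2}}\le\Gamma\le\frac{\gamma_0}{\sqrt{1-\delta_\Theta^2}}.\tag{15}$$
In particular, a no-regret policy with finite gain exists if and only if $\delta_\Theta<1$.

*Proof.* The formula follows from Definition 1 and Theorems 3(a) and 4.

For (15), take a unit vector $f\in\mathcal G_\theta^\perp$ and put $f'=(I-\mathsf P_{\theta'})f$. Then $\|f'\|^2=1-\|\mathsf P_{\theta'}f\|^2$. Any two orthogonal projections satisfy [23]
$$\|\mathsf P-\mathsf P'\|_{\rm op}=\max\{\|\mathsf P'(I-\mathsf P)\|_{\rm op},\ \|\mathsf P(I-\mathsf P')\|_{\rm op}\}.$$
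So the infimum of $\|f'\|$ over $f$, $\theta$ and $\theta'$ is $\sqrt{1-\delta_\Theta^2}$.

Let $w'=W_{\theta'}f=W_{\theta'}f'$. Then $\|w'\|\le c_*\|f'\|$. Also, $f'$ is the solution of $W_{\theta'}z=w'$ with least norm. Running any $\gamma$-safe policy on $\theta'$ and $w'$ gives a solution with norm at most $\gamma\|w'\|$. Hence $\|f'\|\le\gamma_0\|w'\|$. These two inequalities give (15). The last assertion follows because $\gamma_0<\infty$. ∎

## V. Evaluation of the Threshold

The cross gain of a pair of models is given by a semidefinite program. Let $\phi(\lambda_0,\lambda_1)=(\lambda_0-A^\top\lambda_1,-B^\top\lambda_1)$.

**Proposition 5.** We have $\Gamma(\theta,\theta')\le\gamma$ if and only if some quadratic form $\mathcal Q$ on $\mathbb R^{2n}$ satisfies, for all $\lambda_0,\lambda_1,\lambda_2\in\mathbb R^n$,
$$\mathcal Q(\lambda_0,\lambda_1)\ge-\gamma^2|D^{-1}(\lambda_0-A^\top\lambda_1)|^2,$$
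$$\mathcal Q(\lambda_0,\lambda_1)-\mathcal Q(\lambda_1,\lambda_2)\le\gamma^2\big|D^{-1}\big(\lambda_1-A^\top\lambda_2-\theta'\phi(\lambda_0,\lambda_1)\big)\big|^2-|\phi(\lambda_0,\lambda_1)|^2.$$
These are linear matrix inequalities in $(\mathcal Q,\gamma^2)$.

*Proof.* By (5) and density, $\Gamma(\theta,\theta')\le\gamma$ means that $\gamma^2\|W_{\theta'}f\|^2-\|f\|^2\ge0$ for every finitely supported $\lambda$. This follows by summing the second inequality along $\lambda$ and using the first.

Conversely, suppose this quadratic form in $\lambda$ is nonnegative. Its infimum over $\lambda_2,\lambda_3,\dots$ is a nonnegative quadratic form in $(\lambda_0,\lambda_1)$. Subtract $\gamma^2|(W_{\theta'}f)_0|^2$ to define $\mathcal Q$. The first inequality is immediate, and the second is the dynamic programming inequality. ∎

In the following examples $D=I$.

**Example 1 (The cross gain dominates).** Let $n=m\ge2$, $A=0$ and $B=bI$ with $|b|\le\bar b$. The zero input has gain one and $x_0=w_0$, so $\gamma_0=1$. By (5), $f_t=(\lambda_t,-b\lambda_{t+1})$. The signal $W_{\theta'}f$ equals $\lambda_0$ at time $0$ and $(1+bb')\lambda_t$ afterwards. Hence $\Gamma(\theta,\theta')=\max\{1,\sqrt{1+b^2}/|1+bb'|\}$, and
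$$\gamma^*=\frac{\sqrt{1+\bar b^2}}{1-\bar b^2}\quad\text{for }\bar b<1,\qquad\gamma^*=\infty\quad\text{for }\bar b\ge1.$$

**Example 2 (No regret is free).** Let $n=m\ge2$, $A=aI$ with $a\ne0$, and $B=\pm bI$. Take $|w_0|=1$ and $w_1=0$. One of the two signs gives $|x_1|\ge|a|$, so $\gamma_0\ge\sqrt{1+a^2}$.

For $f$ as in (5), let $x_0$ be its first state and $s=\|\lambda\|_{[1,\infty)}$. With $C$ depending only on $a$,
$$\|f\|\le|x_0|+(b+C)s,\qquad\|W_{\theta'}f\|\ge\max\{|x_0|,\ (b^2-C)s-|a||x_0|\}.$$
So $\Gamma\le1+O(1/b)$ as $b\to\infty$, and $\gamma^*=\gamma_0$ for large $b$.

**Example 3 (Static attenuating comparators).** Let $n=m=1$ and $\Theta=\{\theta,\theta'\}$, where $\theta=[0\ \ \tfrac12]$ and $\theta'$ is either $[0\ \ {-2}]$ or $[\tfrac54\ \ \tfrac12]$. In the first case the zero input has gain one. In the second, $B$ is known and $u=-x$ stabilizes both plants.

Apply $w\equiv1$ to $\theta$. The comparator $u=-x/2$ has $\mathcal H_\infty$ norm $2\sqrt5/3<3/2$ on $\theta$, so it belongs to the benchmark of [1] whenever $\gamma\ge3/2$. Its state is $\frac45+\frac15(-\frac14)^t$, and its cost is at most $\frac45T+\frac12$.

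For any $\gamma$-safe policy, write $z_t=(\frac45,-\frac25)+d_t$. Then $d_0^x=\frac15$ and $d_{t+1}^x=d_t^u/2$. The cross terms telescope, giving
$$\|z\|_T^2=\tfrac45T+\|d\|_T^2+\tfrac8{25}-\tfrac45d_{T-1}^u\ge\tfrac45T+\tfrac12\|d\|_T^2.$$
The point $(\frac45,-\frac25)$ is a disturbance-free equilibrium of $\theta'$, and $\|W_{\theta'}\|_{\rm op}\le3$. So (2) gives $\frac45T\le\gamma^2(\frac45+3\|d\|_T)^2$. It follows that, for every seed, the regret against this one gain is at least
$$\frac{T}{45\gamma^2}-1.$$
This matches the term $T/\gamma^2$ in Theorem 3(b). For this model set, a gain of order $T^{1/4}$ is necessary and sufficient for regret $O(\sqrt T)$ at horizon $T$.

## VI. Conclusion

We determined the infimal $\mathcal H_\infty$ level at which an unknown linear system with at least two states can be controlled without regret under adversarial disturbances. It equals $\max\{\gamma_0,\Gamma\}$, and it is finite exactly when the gap diameter of the model set is less than one. Regret is $O(\sqrt T)$ above this level, and linear for every safe policy below it.

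Some cases remain open. We do not decide whether the threshold itself is attained. For $n=1$, Theorem 3 holds, but we prove no matching lower bound in general. The comparator in Theorem 4 depends on $\gamma$ and need not itself have gain below $\gamma$. Example 3 shows that the conflict persists for attenuating comparators, but their exact threshold may be smaller. Finally, approaching $\gamma_0$ requires a nearly minimax backup, whose computation we do not address. Any available safe policy can be used instead, with its gain in place of $\gamma_0$.
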